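# An Exact Sample Size Threshold for Maximum Likelihood in the Multi-Linear Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations unpenalized maximum likelihood needs in the multi-linear Ising model, where the interaction matrix of a binary $p_1\times\dots\times p_r$ tensor is a Kronecker product. For modes of comparable size, a bounded number suffices in the corresponding normal model. We show that the binary model is governed instead by $d=\sum_k(p_k-1)$. For a response with $\kappa$ classes and data satisfying Dobrushin's condition, $d+\kappa+1$ observations make every near-maximizer of the likelihood consistent in divergence per entry. For infinitely many formats of every order $r\ge2$, and sufficiently weak interactions, this number is exact: with one observation fewer, the likelihood overfits by a constant per entry. For square matrices and weaker interactions we locate the threshold within $O(\log d)$, using a non-immersion theorem for real projective spaces.

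## 1 Introduction

Tensor-valued observations often have far more entries than there are observations. Kronecker product structure is the usual remedy, and for normal data it is very effective. Drton et al. (2021), Derksen and Makam (2021) and Derksen et al. (2022) determine the sample sizes at which the maximum likelihood estimator (MLE) of a Kronecker covariance exists. Franks et al. (2026) and He and Cheng (2026) bound its error. If the modes have comparable sizes, a bounded number of observations is enough, without any penalty.

Kapla and Bura (2025) introduce a binary counterpart, the *multi-linear Ising model*, for sufficient dimension reduction. They prove asymptotic normality in fixed dimension, and argue that separability removes the need for penalization in high dimensions. For unstructured Ising models, Bogdan et al. (2022) and Skalski and Stroiński (2025) study which samples admit an MLE. The closest high-dimensional guarantee is that of Dagan et al. (2021), who bound the error of pseudo-likelihood over a general family of interaction matrices by its metric entropy. Their estimator is confined to matrices with bounded absolute row sums. To our knowledge, the sample size needed for unconstrained maximization over Kronecker products has not been studied.

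The answer differs from the normal one. Take $r=2$, and suppose that $a^TX_ib=c$ for all observations. The energy $-t(a^TXb-c)^2$ has interaction matrix $-t\,bb^T\otimes aa^T$, so it belongs to the model. As $t\to\infty$ it retains the data and discards every binary matrix off a hyperplane. Counting equations suggests that such $a,b$ disappear at $n=p_1+p_2$. The model has order $p_1^2+p_2^2$ interaction parameters, however, and its factors may be indefinite. The main work is to show that this additional freedom cannot prolong the overfitting by even one observation.

Our contributions are (i) consistency of the unconstrained likelihood from $d+\kappa+1$ observations, for all formats with comparable modes, (ii) a matching lower bound for weak interactions when $d!/\prod_k(p_k-1)!$ is odd, and a nearly matching one for square matrices, (iii) nonexistence of the MLE up to a sample size proportional to $d$, and (iv) a description of the large Kronecker products that are compatible with a random sample. For example, for $2^t\times(2^t+1)$ matrices with a binary response, the transition lies between $n=2^{t+1}+1$ and $n=2^{t+1}+2$.

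Section 2 fixes notation and Section 3 states the problem. The results are in Section 4, and the structure theorem behind them is in Section 5. Section 6 discusses what remains open. All proofs are in Appendix A.

## 2 Notation

Let $r\ge2$ be fixed, and put
$$m=\max_kp_k,\qquad p=\prod_kp_k,\qquad d=\sum_k(p_k-1).$$
Tensors are identified with vectors in $\mathbb R^p$, whose coordinates are called *sites*. A *line* is a set of sites obtained by fixing all indices but one. The tensor $w_S$ agrees with $w$ on $S$ and vanishes elsewhere. The Euclidean norm is $\|\cdot\|$, and $\|x\wedge x'\|$ is the area spanned by $x$ and $x'$.

For a matrix $A$, we write $A[j]$ for its $j$th row, $A^\circ$ for its off-diagonal part, and $\|A\|_*$ for its nuclear norm. We put $\|A\|_{2,1}=\sum_j\|A[j]\|$, so that $\|A\|_*\le\|A\|_{2,1}$. Both norms are multiplicative under Kronecker products. Finally, $\mathrm e(t)=e^{2\pi it}$, and $\|t\|_{\mathbb T}$ is the distance from $t$ to $\mathbb Z$.

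Limits are taken as $m\to\infty$, and *w.h.p.* means with probability tending to one. Positive constants $c,C$ may change between occurrences. Unless indicated otherwise, they depend only on $r$ and on $\kappa,K$ below.

## 3 Problem Formulation

The response takes values $y\in\{1,\dots,\kappa\}$, where $\kappa=1$ is allowed. The model is
$$P_\theta(x\mid y)\propto\exp\bigl(\langle h_y,x\rangle+x^T\Omega x\bigr),\qquad x\in\{0,1\}^p,\qquad \Omega=\Omega_r\otimes\dots\otimes\Omega_1. \tag{1}$$
The parameter space $\Theta$ consists of all $\theta=(h_1,\dots,h_\kappa,\Omega)$ with $h_y\in\mathbb R^p$ and symmetric $\Omega_k\in\mathbb R^{p_k\times p_k}$. For a categorical response, the models of Kapla and Bura (2025) are submodels of (1).

Given labels $y_1,\dots,y_n$, we observe independent $X_i\sim P_0(\cdot\mid y_i)$, where $P_0=P_{\theta_0}$ and $\theta_0\in\Theta$. Fix $K\ge10$. The following conditions are assumed throughout.

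**Condition 1.** Every $p_k$ is at least $m/K$, and every class has at least $n/K$ observations.

**Condition 2.** The true parameter satisfies $\|h_{0,y}\|_\infty\le K$, $|(\Omega_0)_{jj}|\le K$ and $\sum_{l\ne j}|(\Omega_0)_{jl}|\le2-1/K$ for all $y$ and $j$.

The last inequality is the usual Dobrushin bound in the $\{0,1\}$ coding. Condition 2 restricts the truth only, and not the parameters over which we maximize.

Let $\ell_n(\theta)=\sum_i\log P_\theta(X_i\mid y_i)$, and define
$$\Lambda_n=\sup_{\Theta}\ell_n-\ell_n(\theta_0),\qquad \mathcal R_n=\{\theta\in\Theta:\ell_n(\theta)\ge\ell_n(\theta_0)-1\}.$$
The region $\mathcal R_n$ contains every *near-maximizer*, that is, every $\theta$ with $\ell_n(\theta)\ge\sup_\Theta\ell_n-1$. We measure error by the Bhattacharyya divergence
$$\mathcal B(\theta)=-\frac1n\sum_i\log\sum_x\sqrt{P_\theta(x\mid y_i)P_0(x\mid y_i)}.$$
The natural scales of $\Lambda_n$ and $\mathcal B$ are $np$ and $p$. We ask for which $n$ the quantities $\Lambda_n/(np)$ and $\sup_{\mathcal R_n}\mathcal B/p$ vanish.

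## 4 Maximum Likelihood Estimation

### 4.1 Above the Threshold

**Theorem 1 (Consistency).** *If $n\ge d+\kappa+1$, then w.h.p.*
$$\frac{\Lambda_n}{np}+\sup_{\theta\in\mathcal R_n}\frac{\mathcal B(\theta)}p\le C\Bigl(\frac{\log n}n+\frac mp\Bigr).$$

The right side tends to zero. Since $\dim\Theta\asymp p$, for $n=O(m)$ the divergence has the parametric order $\dim\Theta/n$ up to a logarithm. The theorem also covers near-maximizers over any submodel containing $\theta_0$.

### 4.2 Below the Threshold

Let $\nu$ be the largest integer such that any $\nu$ real tensors of the given format are orthogonal to a common nonzero real rank-one tensor. The following facts come from classical topology.

**Proposition 1.** *Always $\nu\le d$. Equality holds if $d!/\prod_k(p_k-1)!$ is odd. For $m\times m$ matrices with $m$ large, $\nu\ge d-6\log_2m-4$.*

**Theorem 2 (Overfitting).** *Suppose that $s=d-\nu+1\le K\log m$. There is $c>0$ such that, if $\|\Omega_0^\circ\|_F\le c\sqrt p/s^r$ and $n\le\nu+\kappa$, then w.h.p.*
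$$\frac{\Lambda_n}{np}\ge\frac c{s^r},\qquad \sup_{\theta\in\mathcal R_n}\frac{\mathcal B(\theta)}p\ge\frac c{s^r}.$$
*If also $n\ge m/3$, then w.h.p. every near-maximizer has $\|\Omega^\circ\|_F\ge\exp\{cnp/(m^2s^r)\}$.*

Together with Theorem 1, this gives the threshold.

**Corollary 1 (Exact Threshold).** *Suppose that $d!/\prod_k(p_k-1)!$ is odd and $\|\Omega_0^\circ\|_F\le c\sqrt p$. Then $\Lambda_n/(np)$ and $\sup_{\mathcal R_n}\mathcal B/p$ are w.h.p. bounded away from zero if $n\le d+\kappa$. Both tend to zero in probability if $n\ge d+\kappa+1$.*

The multinomial coefficient is odd exactly when the numbers $p_k-1$ have disjoint binary digits. Examples are matrices with $p_1+p_2=2^t+1$, and $p_k=2^{t+k}+1$ for any $r$. Condition 2 already gives $\|\Omega_0^\circ\|_F\le2\sqrt p$, so the corollary only asks for a smaller constant. It includes lattice interactions of small fixed strength.

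For $m\times m$ matrices with $\|\Omega_0^\circ\|_F\le cm/\log^2m$, the two quantities fall from at least $c/\log^2m$ to at most $C\log m/m$ within a window of $O(\log m)$ observations near $2m$.

*Remark 1.* Free intercepts are not the cause of the overfitting. If $\theta_0=0$ and $n\le\nu$, the parameters constructed for Theorem 2 can be taken with all $h_y=0$.

### 4.3 Small Data Sets

For smaller samples, no further assumption on the format or the interactions is needed.

**Theorem 3 (Nonexistence).** *If $n\le m/3$, then w.h.p. the MLE does not exist. Along every maximizing sequence, $P_\theta(\cdot\mid y)$ converges to the empirical distribution of class $y$.*

## 5 Stable Kronecker Products

Let $D$ range over the within-class differences $X_i-X_{i'}$, where $i\ne i'$ and $y_i=y_{i'}$. Exchanging entries between $X_i$ and $X_{i'}$ changes signs in $D$ and preserves the sum of the linear terms in (1). A parameter of high likelihood cannot gain much energy from such an exchange. This suggests the following notion.

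**Definition 1.** A symmetric matrix $\Omega$ is *stable* if $Z^T\Omega Z\le D^T\Omega D+1$ for every $D$ and every $Z$ with $|Z_j|=|D_j|$ at all sites.

**Theorem 4 (Stable Kronecker Products).** *Let $n=d+\kappa+1$. Then w.h.p. every stable Kronecker product $\Omega$ of symmetric matrices satisfies one of the following.*

1. *All but $Cm$ rows of $\Omega^\circ$ have norm at most $p^4$.*
2. *There are a unit rank-one tensor $v$ and $0\le\lambda\le e^{Cm}$ such that $\|\Omega+\lambda vv^T\|_F\le m$.*

In either case, the interactions outside a set of $O(m)$ sites can be described with $O(m^2\log m)$ bits. The sample has order $m^{r+1}$ bits, and Theorem 1 follows from this disparity.

## 6 Discussion

Separability allows unpenalized estimation of an Ising model with $n\ll p$. The sample size it requires is nevertheless of order $p_1+\dots+p_r$, where the normal model requires a constant. This is a cost of unconstrained maximization, since the norm-constrained estimator of Dagan et al. (2021) is not subject to it.

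Three questions remain. We do not know whether Corollary 1 holds for formats with an even multinomial coefficient, or under Condition 2 alone. Above the threshold we control the fitted distributions of all near-maximizers, but we do not prove that the supremum is attained or that the parameters converge. Finally, continuous responses are not covered.

## A Proofs

By Condition 2, each entry of the sample, given all other entries, equals one with probability in $[\delta,1-\delta]$ for a constant $\delta>0$. Put $\beta=\delta^2/8$.

The Dobrushin influences are at most $|(\Omega_0)_{jl}|/2$, so their row and column sums are at most $1-1/(2K)$. By Külske (2003), a function $f$ that changes by at most $b_{ij}$ when entry $j$ of $X_i$ is changed therefore satisfies
$$P(|f-Ef|>t)\le2\exp\Bigl(-ct^2\Big/\sum b_{ij}^2\Bigr). \tag{2}$$

We also use Esseen's (1966) inequality. A random vector $W\in\mathbb R^k$, $k\le2$, lies in any given cube of side $\eta$ with probability at most
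$$C\eta^k\int_{\|t\|\le1/\eta}|E\,\mathrm e(\langle t,W\rangle)|\,dt. \tag{3}$$

### A.1 Technical Lemmas

In this subsection, $d-s\le n\le d+\kappa+1$ for some $1\le s\le K\log m$. Here and in A.2, it is enough that each class has $n/(2K)$ observations. Write $\operatorname{Ave}$ for the average over the differences $D$, and define the seminorms
$$N(w)=\operatorname{Ave}|\langle w,D\rangle|,\qquad N_2(w)=\bigl(\operatorname{Ave}\langle w,D\rangle^2\bigr)^{1/2}\ge N(w).$$

The division into sparse, spread and arithmetically structured directions follows Rudelson and Vershynin (2008); see Nguyen (2014) for polynomial systems. The first lemma uses an Edwards–Sokal type coupling, as does the anti-concentration argument of Chang (2024).

**Lemma 1.** *If $X\sim P_0(\cdot\mid y)$, then $|E\,\mathrm e(\langle w,X\rangle)|\le\exp(-c\sum_j\|w_j\|_{\mathbb T}^2)$ for all $w$. The same holds for the product $Q_y$ of the marginals of $P_0(\cdot\mid y)$.*

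*Proof.* The claim for $Q_y$ is immediate. Put $J=\Omega_0^\circ$, and write $e^{2J_{jl}x_jx_l}=e^{-2|J_{jl}|}(1+\psi_{jl}(x))$, where $1\le1+\psi_{jl}\le e^{4|J_{jl}|}$. Given $X$, open the edges $\{j,l\}$ independently with probabilities $\psi_{jl}/(1+\psi_{jl})$. Let $I_j$ indicate that no open edge meets $j$. Then $P(I_j=1\mid X)\ge e^{-8}$.

Given the open edges and the entries they meet, the remaining entries are independent, with log odds in $[-2K,2K]$. Thus the modulus of the characteristic function is at most $E\prod_jf_j$, where $f_j=\exp(-cI_j\|w_j\|_{\mathbb T}^2)$. Each edge affects two factors, so Finner's (1992) inequality gives $E(\prod_jf_j\mid X)\le\prod_jE(f_j^2\mid X)^{1/2}$. The claim follows. ∎

A *family with $q$ parameters* is the image of a polynomial map on $\mathbb R^q$ of degree at most $r+1$.

**Lemma 2.** *Take a family of $k$-tuples of vectors with $q$ parameters, discard tuples containing zero, and normalize each vector. For $0<\eta\le1$, every subset of the resulting set contains an $\eta$-net of size at most $(Ck\eta^{-1}\log(2k/\eta))^q$.*

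*Proof.* Consider $e^{qx}$ tuples, $x\ge1$, any two of which are $\eta$-separated in some component. A Gaussian hyperplane separates two such components with probability at least $\eta/\pi$. Hence some $M=\lceil7qx/\eta\rceil$ hyperplanes give all the tuples distinct strict sign patterns. By Warren (1968), $kM\ge q$ polynomials of bounded degree in $q$ variables have at most $(CkM/q)^q$ strict sign patterns. Thus $e^x\le Ckx/\eta$, which gives the bound. ∎

**Lemma 3.** *The following hold w.h.p.*

(a) *If $w$ is a sum of two rank-one tensors and a tensor with at most $2\sqrt m$ nonzero entries, then $N_2(w)\le C\|w\|$ and $\max_D|\langle w,D\rangle|\le C\sqrt m\|w\|$.*

(b) *For all $w$ and $j$, $\operatorname{Ave}|D_j\langle w,D\rangle|\ge cN(w)$.*

(c) *For each $D$, any two slices obtained by fixing the index of the same mode are simultaneously nonzero in at least a fraction $4\beta$ of their positions.*

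(d) *If $w$ has at most $\sqrt m$ nonzero entries, then $N(w)\ge c\|w\|$.*

*Proof.* The tensors $u\otimes w$, with $u\in\mathbb R^n$ and $w$ as in (a), form at most $e^m$ families with $Cm$ parameters. The process $\sum_iu_i\langle w,X_i-EX_i\rangle$ has subgaussian increments by (2). Lemma 2 and Dudley's entropy bound (Vershynin, 2018, Theorem 8.1.6) give $\sum_i\langle w,X_i-EX_i\rangle^2\le Cm\|w\|^2$ uniformly, w.h.p. This proves (a).

By the Azuma–Hoeffding inequality, w.h.p. both values occur at least $cn$ times at every site in every class. For a pair that agrees at $j$, apply the triangle inequality through each observation of its class with the other value, and average. This proves (b). Part (c) also follows from Azuma–Hoeffding, since each position succeeds with conditional probability at least $\delta^2=8\beta$.

For a fixed unit $w$, Lemma 1 gives $E\cos(\pi\langle w,D\rangle)\le e^{-c}$, and hence $P(|\langle w,D\rangle|\ge c)\ge c$. Using $n/3$ disjoint pairs and the triangle inequality, we get $N(w)\ge c$ with probability $1-e^{-cn}$. The sparse unit vectors have a net of any fixed mesh with $e^{o(m)}$ points, so (a) gives (d). ∎

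Call this event $\mathcal E$. A *punctured* tensor is a rank-one tensor with at most one entry replaced by zero.

**Lemma 4.** *Let $\mathcal T$ be a deterministic set of $k$-tuples, $k\le2$, of unit punctured tensors, containing an $\eta$-net of size $M$. Suppose that for each tuple and class, $(\langle w_a,X\rangle)_{a\le k}$ lies in any cube of side $\eta$ with probability at most $C_1\eta^k$. Then*
$$P\bigl(\mathcal E,\ \max_aN(w_a)\le\eta\text{ for some tuple in }\mathcal T\bigr)\le MC^n\eta^{k(n-\kappa)},$$
*where $C$ depends on $C_1$.*

*Proof.* By Lemma 3(a), some net point has $\max_aN(w_a)\le C\eta$. Hence there are reference indices $i_y$, one per class, with $\sum_{i,a}|\langle w_a,X_i-X_{i_{y_i}}\rangle|\le Cn\eta$. Given the reference observations, each other observation satisfies
$$E\exp\Bigl(-\eta^{-1}\sum_a|\langle w_a,X_i-X_{i_{y_i}}\rangle|\Bigr)\le C\eta^k.$$
Apply Markov's inequality, and sum over the net and the at most $n^\kappa$ choices of references. ∎

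**Lemma 5.** *For each fixed $0<\epsilon\le1$ there is $c_\epsilon>0$ such that the following hold w.h.p.*

(a) *If a factor of a rank-one tensor $w$ has at least a fraction $\epsilon$ of zero entries, then $N(w)\ge c_\epsilon\|w\|$.*

(b) *Let $w,w'$ be unit punctured tensors obtained from rank-one tensors that share all factors but one. If $\|w\pm w'\|\ge\epsilon$ for both signs, then $N(w)+N(w')\ge c_\epsilon$.*

*Proof.* Constants may depend on $\epsilon$. Put $k=1$ in (a) and $k=2$ in (b). The tuples come from at most $C^m$ families. Their numbers of parameters are at most $d+r-\epsilon m/K$ and $d+r+m$, respectively. Both are at most $kn-cm$, because $d+r\ge m+m/K$.

Suppose that a tuple has $\max_aN(w_a)\le\eta$ for a small constant $\eta$. Every unit $u$ in its span then has $N(u)\le C\eta$. Delete the $\lfloor\sqrt m\rfloor$ largest entries of $u$ to obtain $u'$. Lemma 3(a,d) gives $c\|u-u'\|\le C\eta+C\|u'\|$. Therefore $\|u'\|\ge c$, while $\|u'\|_\infty\le m^{-1/4}$.

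Let $\mathcal T$ consist of the tuples all of whose unit linear combinations have these last two properties. By Lemma 1, their characteristic functions are at most $e^{-c\|t\|^2}$ for $\|t\|\le1/\eta$, once $m$ is large. By (3) and Lemmas 2 and 4, the failure probability on $\mathcal E$ is at most
$$C^m\bigl(\eta^{-1}\log(4/\eta)\bigr)^{kn-cm}\eta^{k(n-\kappa)}.$$
This tends to zero if $\eta$ is small enough. ∎

We record two consequences. Apply (b) to an orthonormal basis of the span of $x,x'$ whose first vector is parallel to $x$. The triangle inequality gives, for rank-one $b$ in the other modes,
$$\|x'\|N(x\otimes b)+\|x\|N(x'\otimes b)\ge c\|x\wedge x'\|\,\|b\|. \tag{4}$$

Next, call $v=\bigotimes_ka_k$, with unit factors, *flat* if there are sets $F_k$ of size at least $(1-\beta/r)p_k$ on which $c_0\le\sqrt m\,|a_k(j)|\le1/c_0$. Then $F=\prod_kF_k$ has at least $(1-\beta)p$ sites, and $|v_j|\asymp p^{-1/2}$ on $F$. For a small enough constant $c_0$, w.h.p.
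$$N(v)\le c_0\quad\Longrightarrow\quad v\text{ is flat}. \tag{5}$$
Indeed, if a fraction $\beta/(2r)$ of the entries of some factor were below $c_0/\sqrt m$, deleting them would contradict Lemmas 5(a) and 3(a). The upper bound on the entries follows from Markov's inequality.

Fix a constant $\tau_0>0$ such that $\tau_0\sqrt p\,|v_j|\le1/2$ on $F$ for every flat $v$. Let $\gamma>0$ be a small constant, chosen in the next proof. Say that $v$ *resonates at* $\tau$ if $\|\tau\sqrt p\,v_j\|_{\mathbb T}\le\gamma$ for at least $2\beta p$ sites.

Suppose that $v$ is flat and has no resonance in $[\tau_0,\tau)$. Lemma 1 bounds the characteristic function of $\langle v,X\rangle$ by $e^{-ct^2}$ for $|t|\le\tau_0\sqrt p$, and by $e^{-c\gamma^2p}$ from there up to $\tau\sqrt p$. Thus (3) gives
$$\sup_uP(|\langle v,X\rangle-u|\le\eta)\le C\eta\qquad\text{for }\eta\ge\max\{1/(\tau\sqrt p),\,e^{-c\gamma^2p}\}. \tag{6}$$
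Here $C$ does not depend on $\gamma$, and (6) also holds under $Q_y$.

**Lemma 6.** *There are constants $\gamma,c_1>0$ such that w.h.p. no flat $v$ resonates at any $\tau$ with*
$$\tau_0\le\tau\le\min\{c_1/N(v),\ \exp(c_1p/s^r)\}.$$
*If $n=d+\kappa+1$, then w.h.p. $N(v)\ge e^{-Cm}$ for every unit rank-one $v$.*

*Proof.* We first bound the volume of the resonant set. Let $g=(g_1,\dots,g_r)$ be standard normal in $\mathbb R^{d+r}$. Call a site $j$ *near* if $\|\tau\prod_kg_k(j_k)\|_{\mathbb T}\le2\gamma$. Let $\varpi(\tau)$ be the probability that at least $\beta p$ sites are near.

For $R\le\min_kp_k$, take $R$ cubic blocks of side $b=\lfloor\min_kp_k/R\rfloor$ whose index sets are disjoint in every mode. They involve independent variables. Average over their $p$ simultaneous cyclic shifts. If $\beta p$ sites are near, then for some shift at least $\beta R/2$ blocks have a fraction at least $\beta/2$ of near sites. If one block has this property with probability $\varpi_b$, then
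$$\varpi(\tau)\le p\,2^R\varpi_b^{\beta R/2}. \tag{7}$$

A nonzero integer form $Z$, multi-linear in $k$ independent standard normal vectors, satisfies $P(|Z|<u^k)\le ku$. This follows by induction, conditioning on all vectors but one. Conditioning in the same way gives, for $\tau\ge\tau_0$ and $k=r$,
$$\varpi_1\le C\gamma^{1/(2r)},\qquad |E\,\mathrm e(\tau Z)|\le C\tau^{-1/(2r)}. \tag{8}$$
Taking $R=\min_kp_k$ in (7) yields $\varpi(\tau)\le C^m\gamma^{cm}$.

For larger blocks, let $f\ge0$ be the Fejér kernel of order $H=\lceil16/\beta\rceil$. It has mean one and nonnegative Fourier coefficients with sum $H$. If $\gamma\le1/(8H)$, then $f\ge H/2$ on $[-2\gamma,2\gamma]$. Expand a product of $q$ copies of $f$ and use (8). Any $q$ distinct sites are then all near with probability at most $(2/H)^q(1+CH^q\tau^{-1/(2r)})$. Choosing $q\le\beta b^r/4$ distinct sites of a block at random gives
$$\varpi_b\le(4/\beta)^q(2/H)^q\bigl(1+CH^q\tau^{-1/(2r)}\bigr).$$
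For $\tau\ge1$ take $q=\lfloor\log\tau/(2r\log H)\rfloor$. We obtain $\varpi_b\le C\tau^{-c}$ for $\tau\le\exp(cb^r)$, a bound that is trivial for $\tau<1$.

Put $s'=s+\kappa+r+1$, and take $R$ to be a large constant multiple of $s'$. Then (7) gives $\varpi(\tau)\le e^{o(m)}\tau^{-2s'}$. The geometric mean of our two bounds is
$$\varpi(\tau)\le C^m\gamma^{cm}\tau^{-s'}\qquad\text{for }\tau_0\le\tau\le2\exp(c_1p/s^r), \tag{9}$$
if $c_1$ is small. Here $c,C$ do not depend on $\gamma$.

Now let $T=2^i\tau_0\le\exp(c_1p/s^r)$, and put $\eta=\gamma\sqrt\beta/(4T)$. Let $\mathcal T$ be the set of flat $v$ whose first resonance in $[\tau_0,\infty)$ occurs at some $\tau\in[T,2T)$. Write $\sqrt p\,v=\bigotimes_kg_k$ with $\|g_k\|^2=p_k$, and take a maximal $c\eta\sqrt m$-separated set of these $g$. For small $c$, moving $g$ by at most $c\eta\sqrt m$ moves $v$ by at most $\eta$. So this set gives an $\eta$-net of $\mathcal T$.

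Make such a move, and also round $\tau$ to a grid of mesh $\eta T$ in $[T,2T]$. Then $\tau\bigotimes_kg_k$ changes by at most $4\eta T\sqrt p=\gamma\sqrt{\beta p}$. At most $\beta p$ entries change by more than $\gamma$, so at least $\beta p$ sites are near. The balls of radius $c\eta\sqrt m/2$ around the net points are disjoint, and each has Gaussian measure at least $(c\eta)^{d+r}$. Hence the net has at most $(C/\eta)^{d+r+1}\max_{[T,2T]}\varpi$ points.

If $c_1$ is small in terms of $\gamma$, then (6) applies on $\mathcal T$, and $c_1/T\le\eta$. By Lemma 4 and (9), the probability that $\mathcal E$ holds and some $v\in\mathcal T$ has $N(v)\le c_1/T$ is at most
$$C^m\gamma^{cm}(\eta T)^{-s'}=C^m\gamma^{cm}e^{o(m)}.$$
Choose $\gamma$ so that this is at most $e^{-m}$, then choose $c_1$, and sum over the $O(p)$ values of $T$. This proves the first assertion.

For the second, take $s=1$ and $\eta=e^{-C_2m}$. A unit rank-one $v$ with $N(v)\le\eta$ is flat by (5), and has no resonance up to $c_1/\eta$. The set of all flat $v$ without such a resonance satisfies (6), and contains an $\eta$-net of size $(C/\eta)^d$. Lemma 4 bounds the probability by $C^m\eta^{n-\kappa-d}=C^m\eta$, which tends to zero for large $C_2$. ∎

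### A.2 Proof of Theorem 4

Work on the events of Lemmas 3, 5 and 6, with $s=1$. Let $\Omega$ be stable, and suppose that the first alternative fails. Changing one sign in Definition 1 gives
$$D_j\langle\Omega^\circ[j],D\rangle\ge-1/4. \tag{10}$$

*Step 1: some factor has many nearly parallel rows.* We choose small constants $\epsilon,\alpha,\eta$ and large constants $L,L'$, in this order. An *$L$-box* is a product set of sites with two sides of size $L$ and all others of size one.

Put $\varrho_k(j)=\|\Omega_k^\circ[j_k]\|\prod_{l\ne k}\|\Omega_l[j_l]\|$. Then $\max_k\varrho_k(j)\le\|\Omega^\circ[j]\|\le\sum_k\varrho_k(j)$. After sorting the indices of each mode, the set $\{\varrho_k\ge p^3\}$ is closed under decreasing indices. If it contains no $L'$-box, it has at most $r(L')^{r-1}m$ sites. So, if the constant in the first alternative is large, there is an $L'$-box on which $\|\Omega^\circ[j]\|\ge p^3$.

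On each of its two long sides, draw an arc from $i$ to $i'\ne i$ if $|(\Omega_k)_{ii'}|>(\eta/L)\|\Omega_k^\circ[i]\|$. Out-degrees are at most $L^2/\eta^2$, so for large $L'$ there are independent sets of size $L$. They define an $L$-box $I$ such that the unit tensors $w^j=\Omega^\circ[j]/\|\Omega^\circ[j]\|$, $j\in I$, satisfy $\|w^j_I\|\le\eta$.

We claim that w.h.p., simultaneously for all such $\Omega$ and $I$, at least half of the $j\in I$ have $N(w^j)\le\alpha$. By Lemma 2, the tuples $(w^j)_{j\in I}$, over all boxes and all Kronecker products, have a deterministic $\eta$-net of size $\exp(CLm\log(L/\eta))$. Take the nearest net point and delete its entries in $I$, obtaining $(u^j)$. Lemma 3(a) gives $N_2(w^j-u^j)\le C\eta$.

Call $(D,j)$ *large* if $|\langle u^j,D\rangle|\ge\alpha/4$, and *wrong* if $D_j\langle u^j,D\rangle\le-\alpha/4$. By (10) and Markov's inequality, the wrong fraction is at most $C\eta/\alpha$. If the claim fails, the large fraction is at least $c\alpha^2$, by Cauchy–Schwarz and $N_2(u^j)\le C$. Choose $\eta$ to be a small multiple of $\alpha^3$. Split the unordered within-class pairs into at most $n$ matchings. In one of them,
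$$\#\text{wrong}\le\delta^2\,\#\text{large}-c\alpha^2nL^2.$$

Fix the net point and the matching, and condition on all entries outside $I$. This determines the large pairs. Reveal them one at a time. Each is wrong with conditional probability at least $\delta^2$, so the displayed event has probability at most $\exp(-c\alpha^4nL^2)$. For large $L$, a union bound proves the claim.

Some line, in mode $k$ say, therefore contains $L_1\ge L/2$ sites of $I$ with $N(w^j)\le\alpha$. For small $\alpha$, Lemma 5(b) shows that these $w^j$ agree up to sign within $\epsilon$. By Lemmas 5(a) and 3(a), their parts off the line have norm at least a constant independent of $\epsilon$. Each such part is a multiple of the product of $\Omega_k[j_k]$ with one common tensor in the other modes. Hence these $L_1$ rows of $\Omega_k$, once normalized, agree up to sign within $C\epsilon$.

Let $M_k$ consist of these normalized rows, with zeros elsewhere. Write $\chi(A)=\|A\|_*/\|A\|_{2,1}\le1$. Then, for large $L$,
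$$\chi(M_k)\le L_1^{-1/2}+C\epsilon\le C\epsilon. \tag{11}$$

*Step 2: all factors are nearly of rank one.* Let $M=W\Omega=\bigotimes_lM_l$, where $W$ is a Kronecker product of nonnegative diagonal matrices with $\operatorname{tr}W\le\|M\|_*$. By (10), $D_j(MD)_j\ge-|M_{jj}|-W_{jj}$. Consequently
$$\sum_j|D_j(MD)_j|\le D^TMD+4\|M\|_*.$$
The singular vectors of $M$ can be taken of rank one. So Lemma 3(a,b) gives
$$\sum_jN(M[j])\le C\|M\|_*. \tag{12}$$

Define $\omega(A)=\min_{\|a\|=1}\sum_i\operatorname{dist}(A[i],\mathbb Ra)$. Then
$$\sum_{i,i'}\|A[i]\wedge A[i']\|\ge\|A\|_{2,1}\,\omega(A). \tag{13}$$
Summing (4) over pairs of rows gives $\sum_iN(A[i]\otimes b)\ge c\,\omega(A)\|b\|$.

Suppose that $\chi=\chi(M_k)$ is sufficiently small, and that $A=M_l=\Omega_l$ for some $l\ne k$. Then (12) gives
$$\omega(A)\le C\chi\|A\|_*. \tag{14}$$
Let $a$ attain $\omega(A)$. Choose a row of $M$ with probability proportional to its norm, and normalize it. Its expected seminorm $N$ is at most $C\chi$ by (12). The expected distance of its $l$th factor from $\{\pm a\}$ is at most $C\chi$ by (14). Thus $a$ is a factor of a unit rank-one tensor with $N\le C\chi$, and (5) gives $\|a\|_1\ge c\sqrt m$.

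Write $A=xa^T+R$ with $\|R\|_{2,1}=\omega(A)$. Symmetry gives $xa^T-ax^T=R^T-R$. Apply both sides to $\operatorname{sign}(a)$. The right side then has $\ell_1$ norm at most $2\sqrt m\,\omega(A)$, so $\|x-\lambda_la\|_1\le C\omega(A)$ for some scalar $\lambda_l$. Together with (14), this gives
$$\|A-\lambda_laa^T\|_{2,1}\le C\omega(A),\qquad \|A\|_*\le2|\lambda_l|,\qquad \chi(A)\le Cm^{-1/2}. \tag{15}$$

Apply this first with $M_k$ from (11) and all other factors unchanged. The condition on $\operatorname{tr}W$ holds because the selected rows of $\Omega$ have norm at least $p^3$. We obtain $\chi(\Omega_l)\le Cm^{-1/2}$ for $l\ne k$. A second application, with $W$ the identity, gives the same for $l=k$. A third gives (14) with $\chi\le Cm^{-1/2}$ in every mode. After rescaling,
$$\Omega=\pm\lambda\bigotimes_lA_l,\qquad A_l=a_la_l^T+A_l',\qquad \|A_l'\|_{2,1}\le C\varepsilon,$$
where $\lambda\ge cp^3$ and $\varepsilon=\max_l\omega(A_l)\le Cm^{-1/2}$. The random row argument also shows that $v=\bigotimes_la_l$ has $N(v)\le Cm^{-1/2}$. Hence $v$ is flat, with a product set $F$.

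Put $G=vv^T-\bigotimes_lA_l$ and $\Gamma=\varepsilon\sqrt{p/m}$. The matrix $G$ is a sum of $2^r-1$ Kronecker products $G'$, each satisfying
$$\|G'\|_*\le C\varepsilon,\qquad \|G'\|_{2,1}\le C\Gamma. \tag{16}$$
Let $S$ denote the support of $D$. By Lemma 3(c), $|S\cap F|\ge3\beta p$. If the sign of $\Omega$ above were positive, choosing the signs of $Z$ to agree with $v$ would give $Z^T\Omega Z\ge c\lambda p$. Since $\operatorname{Ave}D^T\Omega D\le C\lambda$, this contradicts stability. Therefore
$$\Omega=\lambda(-vv^T+G).$$

*Step 3: the form $G$ can be increased in directions orthogonal to $v$.* Assume that mode 1 attains $\varepsilon$. Let $U\supseteq F$ be the set of sites whose other indices lie in $F_2\times\dots\times F_r$. On $U$ we have $|v_j|\le Cm^{-1/2}$. Define
$$\Delta(D)=\min_t\sum_{j\in S\cap U}|(GD)_j-tv_j|.$$
We claim that
$$\operatorname{Ave}\Delta\ge c\Gamma. \tag{17}$$

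Write $a=a_1$, $b=\bigotimes_{l\ge2}a_l$, $B=\bigotimes_{l\ge2}A_l$, and $u_{ii'}=a(i')A_1'[i]-a(i)A_1'[i']$. For sites $(i,l)$ and $(i',l)$, and any $t$,
$$a(i')(GD-tv)_{il}-a(i)(GD-tv)_{i'l}=-\langle u_{ii'}\otimes B[l],D\rangle.$$
By Lemma 3(c), both sites lie in $S\cap U$ for at least $3\beta p/p_1$ values of $l$. Summing absolute values gives
$$2\sqrt m\,\Delta(D)\ge\sum_{i,i'}\Bigl(c\sqrt{p/m}\,|\langle u_{ii'}\otimes b,D\rangle|-\sum_l|\langle u_{ii'}\otimes(B-bb^T)[l],D\rangle|\Bigr).$$
Now $\|B-bb^T\|_{2,1}=o(\sqrt{p/m})$ and $N(v)=o(1)$. Averaging, and using (4) and Lemma 3(a), yields
$$2\sqrt m\operatorname{Ave}\Delta\ge\sqrt{p/m}\sum_{i,i'}\bigl(c\|a\wedge u_{ii'}\|-o(1)\|u_{ii'}\|\bigr).$$
We have $\sum\|u_{ii'}\|\le C\sqrt m\,\varepsilon$. Also $A_1[i]\wedge A_1[i']=-a\wedge u_{ii'}+A_1'[i]\wedge A_1'[i']$, so (13) gives $\sum\|a\wedge u_{ii'}\|\ge c\sqrt m\,\varepsilon-C\varepsilon^2$. This proves (17).

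By duality, for each $D$ there is $z$ supported on $S\cap U$ with
$$\|z\|_\infty\le1,\qquad \langle v,z\rangle=0,\qquad \langle GD,z\rangle=\Delta(D).$$

*Step 4: the increase is realized by sign changes.* Put $\rho=m^{-3/4}$ and $\zeta=m^{-1/8}p^{-1/2}=o(\rho)$. For each $D$, define
$$D'=D-\zeta D_U-\rho D_F,\qquad \xi=D'+\zeta z+\sigma v_{S\cap F},$$
where the scalar $\sigma$ is chosen so that $\langle v,\xi\rangle=(1-\rho)\langle v,D\rangle$. The tensors $v_U$ and $v_F$ have rank one, and $\|v_{S\cap F}\|\ge c$. So Lemma 3(a) gives $|\sigma|\le C\rho\sqrt m$, and hence $\|\sigma v_{S\cap F}\|_\infty=o(\zeta)$.

Obtain $Z$ by changing the signs of $D$ independently so that $EZ=\xi$. The required probabilities $q_j$ are of order $\rho$ on $S\cap F$, lie in $[0,\zeta]$ on the rest of $S\cap U$, and vanish elsewhere. Put $Y=Z-\xi$.

Because $\lambda$ may be very large, we must make $\langle v,Y\rangle$ very small. Fix an even Schwartz function $\varphi\ge0$ whose Fourier transform is supported in $[-1,1]$ and satisfies $\hat\varphi(0)=1$. Put $T=c_1\sqrt p/(2N(v))$, which is at most $e^{Cm}$ by Lemma 6. Let $\tilde E$ be expectation after reweighting the law of $Z$ by $\varphi(T\langle v,Y\rangle)$. Fourier inversion gives
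$$T\,E\bigl[f(Y)\varphi(T\langle v,Y\rangle)\bigr]=\int_{-T}^T\hat\varphi(t/T)\,E\bigl[f(Y)\,\mathrm e(t\langle v,Y\rangle)\bigr]\,dt. \tag{18}$$

We have $|E\,\mathrm e(tv_jY_j)|\le\exp(-cq_j\|2tv_j\|_{\mathbb T}^2)$. Let $\Phi(t)$ be the product of these moduli with at most two factors omitted. Flatness gives $\Phi(t)\le e^{-c\rho t^2}$ for $|t|\le\tau_0\sqrt p/2$. For the remaining $|t|\le T$, Lemma 6 and $|S\cap F|\ge3\beta p$ give $\Phi(t)\le e^{-c\rho p}$. Since $\rho p\ge cm^{5/4}$, we obtain
$$\int_{-T}^T|t|^k\Phi(t)\,dt\le C\rho^{-(k+1)/2},\qquad k=0,1,2.$$

The variable $\langle v,Y\rangle$ has variance of order $\rho$, and its summands are $O(m^{-1/2})=o(\sqrt\rho)$. By the central limit theorem and the bounds on $\Phi$, dominated convergence shows that (18) with $f=1$ is at least $c\rho^{-1/2}$.

Moreover, $|E[Y_j\mathrm e(tv_jY_j)]|\le Cq_j|v_jt|$, and $q_j|v_j|/\sqrt\rho\le Cm^{-1/8}\zeta$ at every site. Hence, uniformly in $D$ and in distinct $j,l$,
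$$\tilde EY_j=o(\zeta),\qquad \tilde EY_jY_l=o(\zeta^2),\qquad \tilde EY_j^2\le C\rho,\qquad \tilde E\langle v,Y\rangle^2\le C/T^2. \tag{19}$$
The third bound uses $Y_j^2=1-\xi_j^2-2\xi_jY_j$ on $S$. The fourth uses (18) with $x^2\varphi(x)$ in place of $\varphi(x)$.

By (16), $\sum_{j,l}|G_{jl}|\le C\sqrt p\,\Gamma$ and $\sum_j|G_{jj}|\le C\varepsilon$. Expanding with (19) gives
$$\tilde EZ^TGZ=D'^TGD'+2\zeta\langle GD',z\rangle+o(\zeta)\|GD'\|_1+O(\zeta^2\sqrt p\,\Gamma+\rho\varepsilon).$$
The rows and singular vectors of each $G'$ have rank one, and keep rank one when restricted to $U$ or $F$. So (16) and Lemma 3(a) give
$$\operatorname{Ave}|D'^TGD'-D^TGD|\le C\rho\varepsilon,\quad \operatorname{Ave}\|G(D'-D)\|_1\le C\rho\Gamma,\quad \operatorname{Ave}\|GD\|_1\le C\Gamma.$$
Both $\zeta^2\sqrt p\,\Gamma$ and $\rho\varepsilon$ equal $m^{-1/8}\zeta\Gamma$. Therefore (17) yields
$$\operatorname{Ave}\bigl(\tilde EZ^TGZ-D^TGD\bigr)\ge c\zeta\Gamma=c\varepsilon m^{-5/8}.$$

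For the rank-one term, (19) and $\rho\sqrt p\to\infty$ give
$$\bigl(\operatorname{Ave}\tilde E\langle v,Z\rangle^2\bigr)^{1/2}\le(1-\rho)N_2(v)+C/T\le(1-\rho/2)N_2(v).$$
Both parts of the energy have thus increased on average. Stability implies
$$\lambda\bigl(\rho N(v)^2/2+c\varepsilon m^{-5/8}\bigr)\le1.$$
Lemma 6 now gives $\lambda\le e^{Cm}$, and (16) gives $\lambda\|G\|_F\le Cm^{5/8}\le m$. This is the second alternative. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 1.* Let $\mathcal L$ be a deterministic list of pairs $(R,J)$, where $R$ is a set of at most $Cm$ sites and $J$ is symmetric with zero diagonal. Consider an Ising parameter $\theta'$, not necessarily of Kronecker form. Say that it *matches* $(R,J)$ if its off-diagonal interactions agree with $J$ within $p^{-2}$ in all rows outside $R$. We first show that w.h.p. every matching parameter satisfies
$$\ell_n(\theta')-\ell_n(\theta_0)\le\log|\mathcal L|+C(p\log n+mn). \tag{20}$$

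Let $Q_h$ be the law of the sample under which the entries in $R$ are uniform, and the others have the conditional Ising law with interaction $J$ and intercepts $h=(h_y)$. Absorbing its diagonal into $h$, the likelihood of a matching $\theta'$ is at most $(e^22^{|R|})^nQ_h$.

We bound the normalizing sum of Shtarkov (1987). Fix the entries in $R$, and partition the samples by their class sums outside $R$. On each of these at most $(n+1)^{\kappa p}$ parts, the conditional likelihood is a function of $h$ times a function of the data. Its supremum over $h$ therefore sums to at most one over the part. Hence
$$\sum_{x_1,\dots,x_n}\sup_hQ_h(x_1,\dots,x_n)\le(n+1)^{\kappa p}.$$
Markov's inequality under $P_0$ and a union bound over $\mathcal L$ prove (20).

Now let $\theta\in\mathcal R_n$, and let $H_y$ be the exponent in (1). Since $\ell_n(\theta_0)\ge-np\log(1/\delta)$,
$$\sum_i\bigl(\max H_{y_i}-H_{y_i}(X_i)\bigr)\le-\ell_n(\theta)\le Cnp.$$
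For $D=X_i-X_{i'}$ and $Z$ as in Definition 1, the tensors $(X_i+X_{i'}\pm Z)/2$ are binary. Their total energy exceeds that of $X_i,X_{i'}$ by $(Z^T\Omega Z-D^T\Omega D)/2$. Thus $\Omega/(2Cnp)$ is stable. Apply Theorem 4 to a fixed subsample of size $d+\kappa+1$ with approximately the same class proportions.

In its first alternative there are $\exp(Cm\log m)$ choices of the exceptional set $R$. The other rows of $\Omega^\circ$ have norm at most $n^C$, and belong to a family with $Cm^2$ parameters. Lemma 2 and a grid for the norm give a $p^{-2}$-net with $\exp(Cm^2\log n)$ points.

In its second alternative, first approximate the rank-one term within distance one. This requires at most $(ne^{Cm})^{Cm}$ points. After subtracting the approximation, $\Omega$ has norm at most $n^C$ and belongs to a family with $Cm^2$ parameters. The same covering bound applies, with $R=\emptyset$.

It follows that all midpoints $\bar\theta=(\theta+\theta_0)/2$, $\theta\in\mathcal R_n$, match a deterministic list with $\log|\mathcal L|\le Cm^2\log n\le Cp\log n$. Since $P_{\bar\theta}\propto\sqrt{P_\theta P_0}$,
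$$\ell_n(\bar\theta)-\ell_n(\theta_0)=\tfrac12\bigl(\ell_n(\theta)-\ell_n(\theta_0)\bigr)+n\mathcal B(\theta).$$
The two terms on the right are at least $-1/2$ and $0$, so (20) bounds each of them. ∎

*Proof of Proposition 1.* Multiplication of $r$ real polynomials of degrees at most $p_k-1$ gives $d+1$ multi-linear forms with no common zero among nonzero rank-one tensors. Thus $\nu\le d$.

The next argument is that of Hopf (1941). Any $d$ tensors define a section of a sum of $d$ identical line bundles on $\prod_k\mathbb{RP}^{p_k-1}$. Its top Stiefel–Whitney class is $(x_1+\dots+x_r)^d$ in $\mathbb F_2[x_1,\dots,x_r]/(x_1^{p_1},\dots,x_r^{p_r})$. If the multinomial coefficient is odd, this class is nonzero and the section has a zero.

For square matrices, the definition of $\nu$ provides a nonsingular bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^k$ with $k=\max(\nu,m)+1$. For $k>m$, such a map yields an immersion of $\mathbb{RP}^{m-1}$ in $\mathbb R^{k-1}$ (Adem et al., 1972). Davis (1984) proves that $\mathbb{RP}^{2(u+\alpha(u)-1)}$ does not immerse in $\mathbb R^{4u-2\alpha(u)}$, where $\alpha(u)$ counts the binary ones of $u$. Taking $u=\lfloor(m-1)/2-\log_2m\rfloor$ gives $k-1>2m-6-6\log_2m$, which proves the claim for large $m$. ∎

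*Proof of Theorem 2.* Add independent observations, spread evenly over the classes, until there are $\nu+\kappa$. Their within-class differences span a space of dimension at most $\nu$. So there are a unit rank-one $v$ and numbers $u_y$ with $\langle v,X_i\rangle=u_{y_i}$ for all $i$. For the extended sample, $N(v)=0$.

By (5) and Lemma 6, w.h.p. $v$ is flat and has no resonance up to $\exp(c_1p/s^r)$. By (6), the sets $S_y=\{x:\langle v,x\rangle=u_y\}$ satisfy
$$\max\{P_0(S_y\mid y),\,Q_y(S_y)\}\le\exp(-c_2p/s^r), \tag{21}$$
where $c_2$ depends only on $r,\kappa,K$.

Let $\bar h_y$ be the vector of log odds of $Q_y$. Take $\Omega=-tvv^T$ and $h_y=\bar h_y+2tu_yv$. As $t\to\infty$, the fitted laws converge to $Q_y(\cdot\mid S_y)$. By (21) and Cauchy–Schwarz, the limiting divergence is at least $c_2p/(2s^r)$. The limiting log-likelihood ratio on the original sample is at least
$$c_2np/s^r-\sum_{i\le n}\log\frac{P_0(X_i\mid y_i)}{Q_{y_i}(X_i)}. \tag{22}$$

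The laws $P_0(\cdot\mid y)$ and $Q_y$ have the same marginals. So the mean of a summand in (22) is the entropy of $Q_y$ minus that of $P_0(\cdot\mid y)$. By the Gibbs variational principle, this is at most
$$\langle\Omega_0^\circ,\operatorname{Cov}(X\mid y)\rangle\le C\sqrt p\,\|\Omega_0^\circ\|_F,$$
where (2) bounds the operator norm of the covariance. Also by (2), the sum fluctuates by $O_P(\sqrt{np})$. For small $c$, (22) is therefore w.h.p. at least $c_2np/(2s^r)$. In particular, our parameters lie in $\mathcal R_n$ for large $t$, and both inequalities follow.

For the last assertion, parameters with $\|\Omega^\circ\|_F\le e^u$ match a list with $\log|\mathcal L|\le Cm^2(u+\log m)$, by Lemma 2. Take $u=cnp/(m^2s^r)$ with $c$ small. For $n\ge m/3$, (20) shows that none of these parameters is a near-maximizer.

For Remark 1, extend the sample to size $\nu$ and choose $v$ orthogonal to all observations. Then $u_y=0$ and $\bar h_y=0$. ∎

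*Proof of Theorem 3.* Assume $p_1=m$, and view tensors as $m\times(p/m)$ matrices. For a complex rank-one $b$ in the other modes, put $M(b)=[X_1b,\dots,X_nb]$.

For each $k\ge2$, fix a projective line of such $b$, spanned by two coordinate tensors that differ only in mode $k$. At a fixed point of this line, each entry of $M(b)$ takes any given value with conditional probability at most $1-\delta$. By Odlyzko's (1988) argument, a column then lies in a given subspace of codimension $q$ with probability at most $(1-\delta)^q$. So either half of the rows of $M(b)$ has rank $n$ with probability $1-e^{-cm}$, conditionally on the other half.

Thus w.h.p. the upper half loses rank at no more than $n$ points of the line, and the lower half has full rank at those points. The locus $\{\operatorname{rank}M(b)<n\}$ in $\prod_{k\ge2}\mathbb{CP}^{p_k-1}$ therefore misses a line in every direction. Hence it contains no hypersurface.

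Choose a generic real rank-one $b$, then a generic real $a$ orthogonal to the columns of $M(b)$, and put $v=a\otimes b$. If a binary $x$ is orthogonal to $v$, genericity gives $xb=\sum_i\lambda_i(b)X_ib$ identically in $b$. The rational functions $\lambda_i$ have poles only in the locus above, so they are constant. Thus $x=\sum_i\lambda_iX_i$.

One fixed column of $x$ determines $\lambda$. After conditioning on that column of the data, at most $2^m$ candidates remain. Suppose that $\lambda$ is neither zero nor a coordinate vector. At each remaining site, $\sum_i\lambda_iX_{ij}$ lies in $\{0,1\}$ with conditional probability at most $1-\delta^2$. Indeed, two nonzero coefficients produce at least three distinct values, and a single coefficient other than one fails when its entry is one. Since $2^m(1-\delta^2)^{p-m}\to0$, w.h.p. the only binary tensors orthogonal to $v$ are $0,X_1,\dots,X_n$.

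The observations are linearly independent, so there are $h_y$ with $\langle h_y,X_i\rangle=1\{y_i=y\}$. With intercepts $th_y$ and interaction $-t^2vv^T$, the fitted laws converge to the class-wise empirical distributions as $t\to\infty$. These uniquely maximize the likelihood among all distributions, so the fitted laws of every maximizing sequence converge to them. They lack full support, whereas every law in (1) has full support. Hence the supremum is not attained. ∎
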